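\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\proj}{\operatorname{proj}}

\title{Optimal temperature extrapolation for stochastic proximal estimators}
\author{Claude}
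\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At temperature $\delta$, the barycentric estimator of a proximal point has worst-case bias asymptotic to $\sqrt{n\delta/\mu}$, where $n$ is the dimension and $\mu$ is the strong convexity modulus of the proximal objective. We ask how much of this bias can be removed by combining $k$ exact evaluations at temperatures no lower than $\delta$. We prove that the least worst-case error over all deterministic adaptive rules is
\[
(1+o(1))\Big(\sqrt{n+k/2}-\sqrt{k/2}\Big)\sqrt{\delta/\mu}
\]
as $n\to\infty$, uniformly in $k$. This value is achieved by an explicit eigenvalue rule, which also returns a bound on its own error. For rules with fixed weights, such as Richardson extrapolation, the first bracket involving $n$ and $k$ is replaced by $\sqrt n\,k^{-\Theta(1/\sqrt n)}$. Halving the bias therefore takes about $9n/8$ temperatures in general, and $e^{\Theta(\sqrt n)}$ temperatures with fixed weights.
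\end{abstract}

\section{Introduction}

Moreau's proximal mapping \cite{Moreau} is the basic step of many methods for nonsmooth optimization. Let $f\colon\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and $\rho$-weakly convex, and let $0<\lambda<1/\rho$. Then
\[
F_x(y):=f(y)+\frac1{2\lambda}\|y-x\|^2
\]
is strongly convex with modulus $\mu:=1/\lambda-\rho$, and $\prox_{\lambda f}(x)$ is its minimizer. We call such an $f$ \emph{admissible} if its domain has nonempty interior.

When only values of $f$ are available, the minimizer can be replaced by a weighted Gaussian average. For a \emph{temperature} $\delta>0$ and $Y\sim\mathcal N(x,\delta\lambda I)$, set
\begin{equation}\label{eq:est}
D_\delta(x):=\E\big[e^{-f(Y)/\delta}\big],\qquad
m_\delta(x):=\frac{\E\big[Ye^{-f(Y)/\delta}\big]}{D_\delta(x)}.
\end{equation}
This estimator has been studied as a posterior mean \cite{DL}, as the HJ-Prox method \cite{OHF}, and as a Laplace approximation \cite{TFHO}. Morales, P\'erez-Aros and Vilches \cite{MPV} bounded its bias by $\sqrt{n\delta/\mu}$; see also \cite{DL} for convex $f$. Contador, P\'erez-Aros and Vilches \cite{CPV} then used a radial dominance principle to find the best constant:
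\begin{equation}\label{eq:CPV}
\sup_{f\text{ admissible}}\|m_\delta(x)-\prox_{\lambda f}(x)\|=\mathfrak c_n\sqrt{\frac\delta\mu},
\qquad
\mathfrak c_n:=\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\sim\sqrt n .
\end{equation}

The examples that make \eqref{eq:CPV} sharp are thin cones with vertex $x$. On each of them the bias is a fixed vector times $\sqrt\delta$, so that
\[
2m_\delta(x)-m_{4\delta}(x)=\prox_{\lambda f}(x).
\]
One additional evaluation, at a \emph{higher} temperature, thus removes all of the bias in the extremal examples. This suggests the following question.
\begin{quote}
How accurately can $\prox_{\lambda f}(x)$ be recovered, in the worst case, from the quantities \eqref{eq:est} at $k$ temperatures, none of them below $\delta$?
\end{quote}
The restriction on the temperatures is natural, since sampling deteriorates as $\delta\downarrow0$. The same difficulty motivates \cite{NLMV}, where $\delta$ is kept fixed and $m_\delta$ is treated as the proximal map of another function.

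The present paper answers this question with the sharp leading constant. To our knowledge it has not been considered before, and \eqref{eq:CPV} was the best available guarantee for this class. Two lines of work are related. Bach \cite{Bach} applies Richardson extrapolation to smoothing and regularization parameters, under assumptions that provide an asymptotic expansion in the parameter. We assume no such expansion. Lasserre \cite{Lasserre} bounds the minimum of a polynomial on a compact set by reweighting a measure with squares of polynomials in the objective. Bounds of this kind are analyzed through zeros of orthogonal polynomials and needle polynomials in \cite{dKL,SL}. Our rule borrows the reweighting by squares. Those works estimate the minimal value by one particular method, whereas we locate the minimizer and prove optimality among all rules.

\subsection*{Our contributions}

\begin{itemize}
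\item We show that the bound $\sqrt{n\delta/\mu}$ extends to a family of signed combinations of barycenters, with $\delta$ replaced by the same combination of their temperatures. Minimizing this effective temperature leads to a generalized eigenvalue problem.
\item We prove that the resulting rule has error at most
\[
(1+Cn^{-1/4})\Big(\sqrt{n+k/2}-\sqrt{k/2}\Big)\sqrt{\delta/\mu}
\]
for all $n$ and $k$. This also applies to metric projections.
\item We prove a lower bound with the same leading constant for every deterministic adaptive rule, uniformly in $k$. In particular, $o(n)$ temperatures give no asymptotic improvement over \eqref{eq:CPV}.
\item We determine the error of the best rule with fixed weights, up to a constant in the exponent. Such rules need $e^{\Theta(\sqrt n)}$ temperatures to gain any constant factor.
\end{itemize}

Section~\ref{sec:prelim} contains notation and two one-dimensional lemmas. Section~\ref{sec:frame} defines extrapolation rules and proves the effective temperature bound. The matching upper and lower bounds are proved in Section~\ref{sec:abstract} and stated for proximal points in Section~\ref{sec:prox}. Section~\ref{sec:linear} treats fixed weights.

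\section{Mathematical Preliminaries}\label{sec:prelim}

The letter $C$ denotes a universal constant that may change from line to line. Let $\cG_n$ be the class of proper, lower semicontinuous, $1$-strongly convex functions on $\R^n$ whose domain has nonempty interior. For a function $G$ of this kind, with any positive modulus, we write $p_G$ for its minimizer and put
\[
Z_G(\beta):=\int e^{-\beta G(z)}dz,\qquad
b_G(\beta):=\frac1{Z_G(\beta)}\int z\,e^{-\beta G(z)}dz\qquad(\beta>0).
\]
Let $V_G(t)$ be the volume of $\{G\le t\}$, and let $M_G(t):=\int_{\{G\le t\}}z\,dz$. By Fubini's theorem,
\begin{equation}\label{eq:layer}
Z_G(\beta)=\beta\int_\R V_G(t)e^{-\beta t}dt,\qquad
Z_G(\beta)b_G(\beta)=\beta\int_\R M_G(t)e^{-\beta t}dt .
\end{equation}
If $G$ is $\kappa$-strongly convex and $B>0$, then $\widetilde G(z):=B\,G(z/\sqrt{\kappa B})$ belongs to $\cG_n$, and
\begin{equation}\label{eq:scale}
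p_{\widetilde G}=\sqrt{\kappa B}\,p_G,\qquad
b_{\widetilde G}(\beta)=\sqrt{\kappa B}\,b_G(B\beta),\qquad
Z_{\widetilde G}(\beta)=(\kappa B)^{n/2}Z_G(B\beta).
\end{equation}
Finally, we set
\[
\sigma(a,j):=\sqrt{a+j}-\sqrt j=\frac a{\sqrt{a+j}+\sqrt j},\qquad
\sigma_{n,k}:=\sigma(n,k/2).
\]
The function $\sigma$ decreases in $j$. It is increasing and concave in $a$, and vanishes at $a=0$.

For integers $\alpha,j\ge1$, define
\begin{equation}\label{eq:ell}
\ell(\alpha,j):=\min_{q\ne0,\ \deg q<j}\
\frac{\int_0^\infty q(t)^2t^{\alpha+1}e^{-t}dt}{\int_0^\infty q(t)^2t^{\alpha}e^{-t}dt}.
\end{equation}
By Gauss quadrature, $\ell=\ell(\alpha,j)$ is the smallest zero of the Laguerre polynomial $L=L_j^{(\alpha)}$, and $q=L/(t-\ell)$ is a minimizer. We refer to \cite{Szego} for the quadrature formula, the three-term recurrence, and the equation $tL''+(\alpha+1-t)L'+jL=0$. The approximate location of $\ell$ is classical. We include a proof because we need uniformity in $j$.

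\begin{lemma}\label{lem:lag}
With the above notation, the following hold.
\begin{enumerate}
\item[(i)] $\sigma(\alpha,j)\le\sqrt\ell\le(1+C\alpha^{-1/4})\,\sigma(\alpha,j)$.
\item[(ii)] If $q=L/(t-\ell)$ and $T$ has density proportional to $q^2t^\alpha e^{-t}$ on $(0,\infty)$, then $\E T=\ell$ and $\E|T-\ell|\le\ell/\sqrt\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $v_0,\dots,v_{j-1}$ be the coefficients of $q$ in the orthonormal Laguerre basis, with $\sum v_i^2=1$, and put $v_j=0$. By the recurrence, the quotient in \eqref{eq:ell} equals
\[
\sum_{i=1}^j\big(\sqrt{i+\alpha}\,v_{i-1}-\sqrt i\,v_i\big)^2
=\sum_{i=1}^j\big(\sigma(\alpha,i)v_{i-1}+\sqrt i\,(v_{i-1}-v_i)\big)^2 .
\]
Put $a=\sum iv_i^2\le j$. By the triangle inequality, the square root of the left side is at least $\sqrt{a+1+\alpha}-\sqrt a\ge\sigma(\alpha,j)$.

For the upper bound, let $\eta=\alpha^{-1/4}/2$ and $D=\lceil\eta j\rceil$. Take $v_{j-r}$ proportional to $\sin(\pi r/(D+1))$ for $1\le r\le D$, and the other coefficients zero. Then $v_{i-1}\neq0$ forces $i\ge(1-\eta)j$, and $\sum(v_{i-1}-v_i)^2\le\pi^2/D^2$. The right side gives
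\[
\sqrt\ell\le(1-\eta)^{-1/2}\sigma(\alpha,j)+\frac\pi{\eta\sqrt j}.
\]
Since $\sqrt j\,\sigma(\alpha,j)\ge\sqrt\alpha/3$, the claim follows.

(ii): The identity $\E T=\ell$ is \eqref{eq:ell}. The polynomials $q^2$ and $qq'$ vanish at all zeros of $L$ other than $\ell$. Integration by parts and Gauss quadrature therefore give
\[
\alpha\,\E\frac1T=\frac{\int(q^2-2qq')t^\alpha e^{-t}dt}{\int q^2t^\alpha e^{-t}dt}
=1-\frac{2q'(\ell)}{q(\ell)}=1-\frac{L''(\ell)}{L'(\ell)}=\frac{\alpha+1}\ell .
\]
Hence $\E[(T-\ell)^2/T]=\ell/\alpha$, and we conclude by the Cauchy--Schwarz inequality.
\end{proof}

The second lemma concerns exponential sums. Part (i) is an $L^2$ form of Newman's inequality, and part (ii) uses a comparison of the type known for M\"untz polynomials; see \cite{BE} for both ideas. We obtain the comparison from the Harish-Chandra--Itzykson--Zuber formula \cite{IZ},
\begin{equation}\label{eq:HCIZ}
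\det\big(e^{-\beta_it_l}\big)_{i,l=1}^k
=C_k\prod_{i<l}(\beta_l-\beta_i)(t_l-t_i)\int_{U(k)}\exp\Big(-\sum_{i,l}\beta_it_l|U_{il}|^2\Big)dU,
\end{equation}
where $C_k\ne0$ and $dU$ is Haar measure on the unitary group.

\begin{lemma}\label{lem:exp}
Let $\cP$ be the real span of $e^{-\beta_1t},\dots,e^{-\beta_kt}$, with distinct $\beta_i\in(0,B]$.
\begin{enumerate}
\item[(i)] For $P\in\cP$, $s\in\R$ and $i\ge0$, we have $P^{(i)}(s)^2\le(2kB)^{2i+1}\int_s^\infty P^2dt$.
\item[(ii)] Let $\alpha>r\ge1$ be integers and let $X>0$. Assume that
\[
\zeta:=\Big(\frac{2BX}{\sigma(\alpha-r,k)^2}\Big)^r\le\frac14 .
\]
There is $K_0>X$, depending only on $\alpha,k,B,X$, such that for $K\ge K_0$ and $P\in\cP$,
\[
s^\alpha P(s)^2\le4kB\zeta\int_X^KP(t)^2t^\alpha dt\qquad(0<s<X).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Give $\cP$ the inner product of $L^2(0,\infty)$, and let $\partial$ denote differentiation on $\cP$. The operator $S=-\partial-\partial^*$ satisfies $\langle SP,P\rangle=P(0)^2$. It is thus positive semidefinite, with trace $2\sum\beta_i\le2kB$, so $P(0)^2\le2kB\|P\|^2$. In a Gram--Schmidt basis $\partial$ is triangular, whence $\|\partial\|\le\|\partial\|_{\rm HS}\le\|S\|_{\rm HS}\le2kB$. This proves (i) for $s=0$. The general case follows because $\cP$ is translation invariant. The same proof applies to $\mathcal Q:=\{q(t)e^{-Bt}:\deg q<k\}$.

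(ii): \emph{Step 1 (the space $\mathcal Q$).} For $Q\in\mathcal Q$, put $I_a=\int_0^\infty Q^2t^adt$. Lemma~\ref{lem:lag}(i) gives $2BI_{a+1}\ge\sigma(a,k)^2I_a$, so $X^rI_{\alpha-r}\le\zeta I_\alpha$. Consequently $\int_0^XQ^2t^\alpha dt\le I_\alpha/4$ and, by (i),
\[
s^\alpha Q(s)^2\le2kB\,s^rI_{\alpha-r}\le2kB\zeta I_\alpha\qquad(0<s<X).
\]
As $\mathcal Q$ has finite dimension, there is $K_0>X$ with $\int_{K_0}^\infty Q^2t^\alpha dt\le I_\alpha/4$ for all $Q$. Then $I_\alpha\le2\int_X^KQ^2t^\alpha dt$, which proves the inequality on $\mathcal Q$.

\emph{Step 2 (comparison).} Fix $s\in(0,X)$. It suffices to treat the $P\in\cP$ that minimizes $\int_X^KP^2t^\alpha dt$ subject to $P(s)=1$. It satisfies $\int_X^KP\widetilde P\,t^\alpha dt=0$ for every $\widetilde P\in\cP$ with $\widetilde P(s)=0$.

Suppose that $P$ changes sign at only $l\le k-2$ points of $(X,K)$. Choose a nonzero combination $\widetilde P$ of $l+2$ of the exponentials that vanishes at these points and at $s$. It has at most $l+1$ real zeros, counted with multiplicity. Hence $P\widetilde P$ does not change sign on $(X,K)$, a contradiction.

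Thus $P$ has distinct zeros $t_1,\dots,t_{k-1}$, and it is a multiple of the determinant \eqref{eq:HCIZ} with $t_k=t$. Since $\sum_i\beta_i|U_{ik}|^2\le B$, we obtain $P=Qg$, where $Q$ is a multiple of $e^{-Bt}\prod_{l<k}(t-t_l)$ and $g$ is positive and nondecreasing. Normalize $g(s)=1$. Then $Q(s)=1$ and $|Q|\le|P|$ on $[X,K]$, so Step 1 applies.
\end{proof}

\section{Temperature Extrapolation Framework}\label{sec:frame}

Fix $x,\lambda,\rho,\delta$. The formula $G(z)=\delta^{-1}F_x(x+\sqrt{\delta/\mu}\,z)$ defines a bijection from the admissible functions onto $\cG_n$. Under it,
\begin{equation}\label{eq:dict}
\begin{gathered}
\prox_{\lambda f}(x)=x+\sqrt{\delta/\mu}\,p_G,\qquad
m_{\delta/\beta}(x)=x+\sqrt{\delta/\mu}\,b_G(\beta),\\
D_{\delta/\beta}(x)=\Big(\frac\beta{2\pi\lambda\mu}\Big)^{n/2}Z_G(\beta).
\end{gathered}
\end{equation}
Temperatures no lower than $\delta$ correspond to $\beta\in(0,1]$.

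\begin{definition}\label{def:rule}
A \emph{$k$-point rule} chooses nodes $\beta_1,\dots,\beta_k\in(0,1]$ in turn, receives a pair in $(0,\infty)\times\R^n$ after each choice, and outputs a point $\widehat p$. Each node, and the output, may be an arbitrary deterministic function of the pairs already received. The \emph{error} of the rule is $\sup_{G\in\cG_n}\|\widehat p-p_G\|$, where the pairs supplied are $(Z_G(\beta_i),b_G(\beta_i))$. The infimum of the errors of all $k$-point rules is denoted by $\cE(n,k)$.

A rule is \emph{linear} if $\widehat p=\sum_ia_ib_G(\beta_i)$ with fixed nodes and fixed real weights of sum one. The corresponding infimum is denoted by $\cL(n,k)$.
\end{definition}

The next proposition is the source of our upper bound. For a single exponential it is the estimate of \cite{MPV}, whose integration by parts we follow.

\begin{proposition}\label{prop:cert}
Let $G\in\cG_n$. Let $w(t)=\sum_ia_ie^{-\beta_it}$, with $\beta_i>0$ and $a_i\in\R$, be nonnegative on $\R$ and not identically zero. Then $\sum_la_lZ_G(\beta_l)>0$, and the weights $\pi_i:=a_iZ_G(\beta_i)/\sum_la_lZ_G(\beta_l)$ satisfy
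\[
\Big\|\sum_i\pi_ib_G(\beta_i)-p_G\Big\|^2
\le\frac{\int\|z-p_G\|^2w(G(z))\,dz}{\int w(G(z))\,dz}
\le n\sum_i\frac{\pi_i}{\beta_i}.
\]
\end{proposition}

\begin{proof}
We have $\sum_la_lZ_G(\beta_l)=\int w(G)\,dz$. This is positive because $w$ has finitely many zeros and $G$ is continuous and nonconstant on the interior of its domain. The first inequality is Jensen's.

Let $W(t)=\int_t^\infty w=\sum_ia_i\beta_i^{-1}e^{-\beta_it}$. For a unit vector $e$, put $g(r)=G(p_G+re)$. Strong convexity gives $g'(r)\ge r$ almost everywhere on the interval where $g$ is finite; this is the radial dominance property of \cite[Proposition~3.3]{CPV}. For $r_1$ in the interior of that interval,
\[
\int_0^{r_1}r^{n+1}w(g)\,dr\le-\int_0^{r_1}r^n(W\circ g)'\,dr\le n\int_0^{r_1}r^{n-1}W(g)\,dr,
\]
where we used $w\ge0$ and $W\ge0$. Let $r_1$ increase to the end of the interval and integrate over $e$. This yields $\int\|z-p_G\|^2w(G)\,dz\le n\int W(G)\,dz=n\sum_ia_iZ_G(\beta_i)/\beta_i$.
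\end{proof}

The weights $\pi_i$ sum to one but may be negative. The \emph{effective temperature} $\sum_i\pi_i/\beta_i$ can therefore be much lower than every temperature $1/\beta_i$ used.

\section{Abstract Extrapolation Bounds}\label{sec:abstract}

We now prove the main result in normalized form.

\begin{theorem}\label{thm:main}
The following assertions hold.
\begin{enumerate}
\item[(i)] For all $n,k\ge1$, we have $\cE(n,k)\le(1+Cn^{-1/4})\,\sigma_{n,k}$. This bound is achieved by a rule with fixed nodes in $[1/2,1]$.
\item[(ii)] For every $\eps>0$ there is $n_0$ such that $\cE(n,k)\ge(1-\eps)\,\sigma_{n,k}$ for all $n\ge n_0$ and all $k\ge1$.
\end{enumerate}
\end{theorem}

\subsection{An Eigenvalue Rule}

Put $j=\lceil k/2\rceil$, $\nu=4+\lceil n^{3/4}\rceil$ and $\alpha=n+\nu$. The rule uses the $2j-1\le k$ nodes $\beta_i=1-ih$, $0\le i\le2j-2$. Here $h\in(0,1/(4j)]$ depends only on $n$ and $k$, and is fixed in Step 2 below. Form the Hankel matrices
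\[
\mathsf H_r:=\big(\beta_{i+l}^{-r}Z_G(\beta_{i+l})\big)_{0\le i,l<j}.
\]
Let $\vartheta$ be the minimum of $v^\top\mathsf H_{\nu+1}v/v^\top\mathsf H_\nu v$ over $v\neq0$. With a minimizing $v$, output
\begin{equation}\label{eq:rule}
\widehat p:=\frac1{v^\top\mathsf H_\nu v}\sum_{0\le i,l<j}v_iv_l\,\beta_{i+l}^{-\nu}Z_G(\beta_{i+l})\,b_G(\beta_{i+l}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1 (error certificate).} To $v\ne0$ associate $u(t)=\sum_iv_ie^{-(1/2-ih)t}$. The function
\[
w(t)=\int_t^\infty\frac{(s-t)^{\nu-1}}{(\nu-1)!}u(s)^2ds=\sum_{i,l}v_iv_l\beta_{i+l}^{-\nu}e^{-\beta_{i+l}t}
\]
is positive. By Proposition~\ref{prop:cert}, $\mathsf H_\nu$ is positive definite and
\begin{equation}\label{eq:cert}
\|\widehat p-p_G\|^2\le n\vartheta .
\end{equation}
Let $U(t)=\frac1{\nu!}\int(t-G(z))_+^\nu dz$. Since $\int_\R Ue^{-\beta t}dt=\beta^{-\nu-1}Z_G(\beta)$, we have
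\begin{equation}\label{eq:theta}
\vartheta=\min_u\frac{\int_\R u^2U\,dt}{\int_\R u^2U'\,dt}.
\end{equation}
The functions $u$ form a translation invariant space. Hence $\vartheta$ does not change when a constant is added to $G$.

\emph{Step 2 (a test function).} Take $\ell=\ell(\alpha,j)$, $q$ and $T$ from Lemma~\ref{lem:lag}, and put $t_1=(1-2/\sqrt\alpha)\ell>0$. We have $\E(T-\ell)_+=\E(\ell-T)_+\le\ell/(2\sqrt\alpha)$. It follows that $\mathbb P(T<t_1)\le1/4$ and $\E(T-t_1)_+\le5\ell/(2\sqrt\alpha)$, so that
\[
\E[T-t_1\mid T\ge t_1]\le\frac{10\,\ell}{3\sqrt\alpha}.
\]
The function $u(t)=e^{-t/2}q((e^{ht}-1)/h)$ is allowed in \eqref{eq:theta}. It tends to $e^{-t/2}q(t)$ as $h\downarrow0$, and on $[0,\infty)$ it is bounded by a fixed multiple of $(1+t)^je^{-t/4}$. We can therefore fix $h$ so that
\begin{equation}\label{eq:test}
\int_{t_1}^\infty(t-t_1)u^2t^\alpha dt\le\frac{4\ell}{\sqrt\alpha}\int_{t_1}^\infty u^2t^\alpha dt .
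\end{equation}

\emph{Step 3 (comparison with a power).} The number $U(t)$ is the volume of
\[
\{(z,s)\in\R^n\times\R_+^\nu:\ G(z)+s_1+\dots+s_\nu\le t\}.
\]
By the Brunn--Minkowski inequality, $U^{1/\alpha}$ is concave on $(\min G,\infty)$, that is, $UU''\le(1-1/\alpha)U'^2$. The Cauchy--Schwarz inequality gives $UU''\ge(1-1/\nu)U'^2$. Thus $\psi:=\alpha U/U'$ satisfies
\[
1\le\psi'\le\alpha/\nu .
\]
Moreover $0<\psi(t)\le\alpha(t-\min G)/\nu$, so $\psi$ takes every positive value. After adding a constant to $G$, we may assume $\psi(t_1)=t_1$. Then $\psi(t)\le t_1+\frac\alpha\nu(t-t_1)_+$. Also $\psi(t)\ge t$ for $t\ge t_1$, which means that $U(t)/t^\alpha$ is nonincreasing on $[t_1,\infty)$.

Let $S$ have density proportional to $u^2U$. Reweighting a probability density by a nonincreasing factor does not increase its mean, as in \cite[Proposition~4.4]{CPV}. Hence \eqref{eq:test} gives
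\[
\E(S-t_1)_+\le\E[S-t_1\mid S\ge t_1]\le4\ell/\sqrt\alpha .
\]
By \eqref{eq:theta} and Jensen's inequality,
\[
\vartheta\le\frac1{\E[\alpha/\psi(S)]}\le\frac{\E\psi(S)}\alpha\le\frac\ell\alpha\Big(1+\frac{4\sqrt\alpha}\nu\Big).
\]
Finally, $\sigma(\alpha,j)\le(\alpha/n)\sigma_{n,k}$, and both $\alpha/n-1$ and $\sqrt\alpha/\nu$ are at most $Cn^{-1/4}$. We conclude by \eqref{eq:cert} and Lemma~\ref{lem:lag}(i).
\end{proof}

\subsection{Hiding the Minimizer}

For the lower bound we construct a function whose barycenter vanishes at $k$ prescribed nodes, although its minimizer is far from the origin. We start from a function whose asymmetry is almost invisible above a certain level. We then translate its sublevel sets to cancel exactly what remains visible. Translations preserve volume, so they do not affect the partition function.

Let $n\ge6$ and $d=n-1$, and write $z=(y,\xi)\in\R\times\R^d$ and $e_1=(1,0)$. For $A\ge4$, define
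\begin{equation}\label{eq:H}
H(z):=\tfrac12\|z\|^2+\max\{1-y,\ A\|\xi\|,\ 2|y|-2\}.
\end{equation}
Then $H\in\cG_n$ and $H\ge\frac12+\frac12\|z-e_1\|^2$, with equality at $e_1$. Thus $p_H=e_1$ and $\min H=1/2$.

Let $R(t)\ge0$ be the solution of $R+R^2/(2A^2)=t$, for $t\ge0$. We have $R(t)\le t$, $0<R'\le1$ and $|R''|\le1$. As $A\to\infty$, $R(t)/t\to1$ uniformly on bounded subsets of $(0,\infty)$. Let $v_A$ be the volume of a ball of radius $1/A$ in $\R^d$. By symmetry in $\xi$, we can write $V_H=v_A\mathsf V$ and $M_H=v_A\mathsf M\,e_1$ with scalar functions $\mathsf V,\mathsf M$.

\begin{lemma}\label{lem:H}
The function \eqref{eq:H} has the following properties.
\begin{enumerate}
\item[(i)] If $R(t)\ge1+1/n$, then $\mathsf V(t)\ge R(t)^d/(2\sqrt n)$.
\item[(ii)] $\mathsf M$ vanishes outside $[1/2,9]$. It satisfies $|\mathsf M(t)|\le5t^d$ for $t\ge0$, and $|\mathsf M(t)|\le5(2t-1)^{d/2}$ for $t\ge1$.
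\item[(iii)] Let $0<\eps<1/10$. There is $q=q(\eps)<1$ such that, for $n$ large and then $A$ large, $\|b_H(\beta)\|\le q^n$ whenever $0<\beta\le(1-\eps)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Put $r_0=(1-\frac1{2n})R(t)\ge1$. On the cylinder $0\le y\le n^{-1/2}$, $A\|\xi\|\le r_0$, we have $H\le\frac1{2n}+(1-\frac1{2n})t\le t$. Its volume is $v_An^{-1/2}r_0^d$, and $(1-\frac1{2n})^d\ge\frac12$.

(ii): Let $H^{\rm e}$ be obtained by deleting the entry $1-y$ from \eqref{eq:H}. This function is even, so $v_A\mathsf M(t)$ is the integral of $-y$ over $\{H^{\rm e}\le t<H\}$. On that set, with $r=A\|\xi\|$, we have
\[
1-y>\max\{r,\,2|y|-2\},\qquad y^2/2+r\le t .
\]
The first inequality gives $-3<y<1$ and $r<4$, hence $H\le9$. The set is therefore empty for $t\ge9$. For $t<1/2$, the set $\{H\le t\}$ is itself empty. The second inequality gives $r\le t$. If $r>1$, then $|y|>r-1$, and it also gives $r^2\le2t-1$. Since $\int_{-3}^1|y|\,dy=5$, the bounds follow.

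(iii): For $n$ and $A$ large, (i) gives $Z_H(\beta)\ge v_As^de^{-\beta s}/(4\sqrt n)$ for every $s\in[1+\eps,9]$. We use this to bound $v_A|\mathsf M(t)|e^{-\beta t}/Z_H(\beta)$ for $t\in[1/2,9]$. If $t\ge1+\eps$, take $s=t$. As $\sqrt{2t-1}/t$ decreases on $[1,\infty)$, we get the bound $20\sqrt n\,(\sqrt{1+2\eps}/(1+\eps))^d$. If $t<1+\eps$, take $s=1/(1-\eps)$ and put $a=t/s\le1-\eps^2$. We get the bound
\[
20\sqrt n\,a^de^{n(1-a)}\le20e\sqrt n\,(ae^{1-a})^d .
\]
Both bounds are exponentially small in $n$, uniformly in $t$ and $\beta$. Now apply \eqref{eq:layer}.
\end{proof}

The next lemma shows that small translations of the sublevel sets cost little strong convexity, once the levels are reparametrized by a strictly concave function.

\begin{lemma}\label{lem:trans}
Let $0<\eta\le1/10$ and $\phi(t)=t+\eta\sqrt t$. Let $c\in C^2(0,\infty)$ vanish on $(0,1]$ and satisfy
\begin{equation}\label{eq:small}
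|c^{(i)}(t)|\le\frac\eta{100\,t^2}\qquad(i=0,1,2).
\end{equation}
There is a finite, positive, $(1-3\eta)$-strongly convex function $H_c$, with minimizer $e_1$, such that
\[
\{H_c\le t\}=\{H\le\phi(t)\}+c(t)e_1\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Put $\Phi(z,t)=H(z-c(t)e_1)-\phi(t)$. Since $H\ge\frac12\max\{1,\|z\|^2\}$, the set $\{\Phi\le0\}$ is closed and lies in the convex region $\Omega=\{t>1/4,\ |y|<2\sqrt t\}$. The function $\Phi$ is the maximum of four functions. Each is the sum of a $1$-strongly convex function of $\xi$ and
\[
\Phi_a(y,t)=\tfrac12(y-c(t))^2+a(y-c(t))-\phi(t),\qquad a\in\{-2,-1,0,2\}.
\]
The Hessian of $\Phi_a-\frac{1-\eta}2y^2$ is
\[
\begin{pmatrix}\eta&-c'\\-c'&c'^2-(y-c+a)c''+\frac\eta4t^{-3/2}\end{pmatrix}.
\]
On $\Omega\cap\{t\ge1\}$ we have $|y-c+a|\le5\sqrt t$. By \eqref{eq:small}, the last entry is at least $\frac\eta5t^{-3/2}\ge c'^2/\eta$ throughout $\Omega$. Hence $\Phi-\frac{1-\eta}2\|z\|^2$ is convex on $\Omega$. In the same way,
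\[
\tfrac12\le-\partial_t\Phi_a=\phi'+(y-c+a)c'\le1+2\eta\qquad\text{on }\Omega .
\]
Also $\Phi(z,t)\to-\infty$ as $t\to\infty$. Therefore $\{\Phi\le0\}$ is the epigraph of a finite convex function $H_c$, and $\Phi(z,H_c(z))=0$.

Let $(\bar z,\bar t)$ be the midpoint of $(z,H_c(z))$ and $(z',H_c(z'))$. Then
\[
\frac{1-\eta}8\|z-z'\|^2\le-\Phi(\bar z,\bar t)\le(1+2\eta)\big(\bar t-H_c(\bar z)\big).
\]
So $H_c$ is strongly convex with modulus $(1-\eta)/(1+2\eta)\ge1-3\eta$. Its lowest nonempty sublevel set occurs where $\phi(t)=1/2$. There $c(t)=0$, so this set is $\{e_1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $0<\eps<1/10$. We write $a\lesssim b$ if $a\le C_\eps n^Cb$, with $C_\eps$ depending only on $\eps$. Throughout, $n$ is large in terms of $\eps$ alone.

\emph{Step 1 (parameters).} Set
\[
X=1+2\eps,\qquad B=\frac{(1-\eps)^3\sigma_{n,k}^2}X,\qquad\alpha=2n-10,\qquad r=\lfloor\eps n\rfloor .
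\]
Since $\alpha-r\ge2n(1-\eps)$, concavity gives $\sigma(\alpha-r,k)^2\ge2(1-\eps)^2\sigma_{n,k}^2$. Also $\sigma_{n,k}\le n/\sqrt{2k}$. In the notation of Lemma~\ref{lem:exp}, we thus have
\begin{equation}\label{eq:par}
\zeta\le(1-\eps)^r\le\tfrac14,\qquad2kB\le n^2 .
\end{equation}
The second inequality is what makes the proof uniform in $k$. Choose $\eta\in(0,\eps]$, depending only on $\eps$, so that
\[
q:=(1+2\eta)\max\Big\{(1-\eps)^{\eps/2},\ \frac{\sqrt{2X-1}}X\Big\}<1 .
\]
Take $K\ge9$ as in Lemma~\ref{lem:exp}(ii). Then take $A\ge\max\{4,\sqrt{2/\eps}\}$ so large that $R(1+\eps)\ge1+\eps/2$ and $R(t)^\alpha\ge t^\alpha/2$ on $[0,K]$. For $t\ge1+\eps$, it follows that $t/R^2=1/R+1/(2A^2)\le1$. All these choices depend only on $\eps,n,k$.

Put $V=\mathsf V\circ\phi$ and $M=\mathsf M\circ\phi$. For every $c$ as in Lemma~\ref{lem:trans},
\begin{equation}\label{eq:lin}
V_{H_c}=v_AV,\qquad M_{H_c}=v_A(M+cV)e_1\qquad\text{on }(0,\infty).
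\end{equation}
Let $\cP$ be spanned by any $k$ exponentials with distinct rates in $(0,B]$. We shall find such a $c$ with
\begin{equation}\label{eq:goal}
\int_0^\infty(M+cV)P\,dt=0\qquad\text{for all }P\in\cP .
\end{equation}

\emph{Step 2 (a norm on $\cP$).} Fix a smooth $\chi\colon\R\to[0,1]$, depending only on $\eps$, with $\chi=0$ on $(-\infty,1+\eps]$ and $\chi=1$ on $[X,\infty)$. Define
\[
g(t)=\chi(t)R(t)^{n-5}t^{-2},\qquad\|P\|_*^2=\int_0^\infty P^2gV\,dt .
\]
The integral is finite because $gV$ grows polynomially. By Lemma~\ref{lem:H}(i) and $R^2\ge t$, we have $gV\ge R^\alpha/(2\sqrt n)$ on $[X,\infty)$. Hence
\begin{equation}\label{eq:right}
\int_X^KP^2t^\alpha dt\le2\int_X^\infty P^2R^\alpha dt\lesssim\|P\|_*^2 .
\end{equation}
Lemma~\ref{lem:exp}(ii) and \eqref{eq:par} now give
\begin{equation}\label{eq:left}
t^{n-5}|P(t)|\lesssim(1-\eps)^{\eps n/2}\|P\|_*\qquad(0<t<X).
\end{equation}
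Together these yield $\int_0^\infty P^2R^\alpha dt\lesssim\|P\|_*^2$. Since $R$ increases, Lemma~\ref{lem:exp}(i) and \eqref{eq:par} show that $R^{n-5}|P^{(i)}|\lesssim\|P\|_*$ for $i\le2$. On the support of $g$ we have $R\ge1$, so $|g^{(i)}|\lesssim R^{n-5}t^{-2}$ for $i\le2$. Therefore
\begin{equation}\label{eq:C2}
|(gP)^{(i)}(t)|\lesssim t^{-2}\|P\|_*\qquad(i=0,1,2).
\end{equation}

\emph{Step 3 (exact cancellation).} The function $M$ vanishes outside $[1/4,9]$, and on that interval $t\le\phi(t)\le(1+2\eta)t$. By Lemma~\ref{lem:H}(ii),
\[
|M(t)|\lesssim(1+2\eta)^nt^{n-5}\ \text{ on }(0,X),\qquad
|M(t)|\lesssim q^nt^{n-5}\ \text{ on }[X,9].
\]
Use \eqref{eq:left} on the first interval, and \eqref{eq:right} with the Cauchy--Schwarz inequality on the second. This gives
\[
\Big|\int_0^\infty MP\,dt\Big|\lesssim q^n\|P\|_* .
\]
By the Riesz representation theorem, there is $P_0\in\cP$ with $\|P_0\|_*\lesssim q^n$ such that $\int P_0PgV\,dt=-\int MP\,dt$ for all $P\in\cP$. The function $c=gP_0$ satisfies \eqref{eq:goal} and vanishes on $(0,1]$. By \eqref{eq:C2}, it satisfies \eqref{eq:small} for $n\ge n_0(\eps)$.

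\emph{Step 4 (the adversary).} We finish with the usual symmetry argument of information-based complexity \cite{TWW}. Let $G_c\in\cG_n$ be the rescaling \eqref{eq:scale} of $H_c$, with $\kappa=1-3\eta$ and the above $B$. By \eqref{eq:layer} and \eqref{eq:lin}, the function $Z:=Z_{G_c}$ does not depend on $c$.

Given a $k$-point rule, answer each node $\beta$ with $(Z(\beta),0)$. This determines nodes $\beta_1,\dots,\beta_k$ and an output $\widehat p$. Apply Step 3 to the rates $B\beta_i$, adding further rates if some coincide. The resulting $c$ gives $b_{G_c}(\beta_i)=0$ for all $i$. Thus both $G_c$ and $G_c(-\,\cdot)$ produce the answers given. Their minimizers are $\pm\sqrt{(1-3\eta)B}\,e_1$, so the error of the rule is at least
\[
\sqrt{(1-3\eta)B}\ge\sqrt{1-8\eps}\;\sigma_{n,k}.
\]
Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{Sharp Extrapolation Rate for the Proximal Estimator}\label{sec:prox}

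We return to the original variables. An \emph{evaluation} at temperature $\tau$ means the pair $(D_\tau(x),m_\tau(x))$, that is, the two Gaussian expectations in \eqref{eq:est}.

\begin{theorem}\label{thm:prox}
Fix $x\in\R^n$, $\rho\ge0$, $0<\lambda<1/\rho$, $\delta>0$ and $k\ge1$. From at most $k$ evaluations at fixed temperatures in $[\delta,2\delta]$, one can compute a point $\widehat m$ and a number $\widehat\delta$ such that, for every admissible $f$,
\[
\|\widehat m-\prox_{\lambda f}(x)\|\le\sqrt{\frac{n\widehat\delta}\mu}
\le(1+Cn^{-1/4})\Big(\sqrt{n+\tfrac k2}-\sqrt{\tfrac k2}\Big)\sqrt{\frac\delta\mu}.
\]
Conversely, let $\eps>0$ and $n\ge n_0(\eps)$. For every deterministic procedure making $k$ adaptive evaluations at temperatures in $[\delta,\infty)$, there is a finite-valued admissible $f$ on which its error is at least
\[
(1-\eps)\Big(\sqrt{n+\tfrac k2}-\sqrt{\tfrac k2}\Big)\sqrt{\frac\delta\mu}.
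\]
\end{theorem}

\begin{proof}
Take $\widehat m=x+\sqrt{\delta/\mu}\,\widehat p$ and $\widehat\delta=\vartheta\delta$, with $\widehat p$ and $\vartheta$ from the rule \eqref{eq:rule}. Both statements follow from \eqref{eq:dict} and the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
Let $S\subset\R^n$ be closed and convex with nonempty interior, and let $Y_\tau\sim\mathcal N(x,\tau I)$. The quantities $\mathbb P(Y_\tau\in S)$ and $\E[Y_\tau\mid Y_\tau\in S]$, at $k$ values of $\tau\in[\delta,2\delta]$ that do not depend on $S$, determine $\proj_S(x)$ to within $(1+Cn^{-1/4})\sigma_{n,k}\sqrt\delta$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:prox}, let $f$ be the indicator function of $S$, with $\rho=0$ and $\lambda=1$.
\end{proof}

\begin{remark}[Number of temperatures]\label{rem:count}
The equation $\sigma_{n,k}=a\sqrt n$ has the solution $k=\frac n2(1/a-a)^2$. For fixed $a\in(0,1)$, this is asymptotically the number of evaluations necessary and sufficient to multiply the constant in \eqref{eq:CPV} by $a$. For $a=1/2$ it equals $9n/8$. Likewise, the dimension-free accuracy $\sqrt{\delta/\mu}$ takes $(1+o(1))n^2/2$ evaluations.
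\end{remark}

\begin{remark}[Discarding the denominators]\label{rem:ratio}
If only the barycenters are recorded, the optimal error has the same order. The lower bound clearly persists. For the upper bound, use the nodes of the rule \eqref{eq:rule} in dimension $2n$, and output $p_{G'}$ for any $G'\in\cG_n$ with the observed barycenters. The function $G(z)+G'(z')$ belongs to $\cG_{2n}$. Its barycenters at the nodes lie on the diagonal of $\R^n\times\R^n$, and hence so does the point \eqref{eq:rule}. Its minimizer $(p_G,p_{G'})$ is at distance $\|p_G-p_{G'}\|/\sqrt2$ from the diagonal. Since $\sigma_{2n,k}\le2\sigma_{n,k}$, we obtain $\|p_G-p_{G'}\|\le2\sqrt2\,(1+Cn^{-1/4})\sigma_{n,k}$.
\end{remark}

\section{Limitations of Linear Extrapolation}\label{sec:linear}

The weights in \eqref{eq:rule} depend on the data. We now show that this is essential. The following result covers Richardson extrapolation of every order, with any choice of exponents and nodes.

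\begin{theorem}\label{thm:linear}
There are universal constants $c_1,c_2>0$ such that, for every $\eps>0$, all $n\ge n_0(\eps)$ and all $k\ge1$,
\[
(1-\eps)\sqrt n\;k^{-c_2/\sqrt n}\le\cL(n,k)\le(1+\eps)\sqrt n\;k^{-c_1/\sqrt n}.
\]
\end{theorem}

The reason for the gap is that $Z_G$ and $Z_Gb_G$ are holomorphic in the right half-plane, whereas their quotient can have poles at an angle of order $n^{-1/2}$ from the real axis. For the upper bound we use the varentropy inequality of Nguyen and Wang \cite[Theorem~2.3]{FMW}: if $Y$ has a log-concave density $\varphi$ on $\R^n$, then $\operatorname{Var}(\log\varphi(Y))\le n$.

\begin{proof}
\emph{Step 1 (upper bound).} Let $\beta=t+\ii s$ with $t>0$ and $|s|\le t/\sqrt n$. Let $Y$ have density proportional to $e^{-tG}$, and put $\Xi=G(Y)-\E G(Y)$. Then $\E\Xi^2\le n/t^2$, so $\operatorname{Re}\E e^{-\ii s\Xi}\ge1/2$. By Proposition~\ref{prop:cert},
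\[
\|b_G(\beta)-p_G\|=\frac{\|\E[(Y-p_G)e^{-\ii s\Xi}]\|}{|\E e^{-\ii s\Xi}|}\le2\sqrt{n/t}.
\]
The map $\beta(w)=(1-w)^{-1/(2\sqrt n)}$ sends the unit disc into this sector, with $\operatorname{Re}\beta\ge1/2$. Hence $F(w)=b_G(\beta(w))-p_G$ is holomorphic on the disc and bounded by $3\sqrt n$.

Interpolate $b_G(\beta(w))$ by a polynomial at $k$ points of $[-h,0]$, and evaluate at $w_*=1-k^{-1/2}$. This is a linear rule. By Hermite's remainder formula, its error on $G$ is at most
\[
\|F(w_*)\|+\frac{3\sqrt n}{1-w_*}\Big(\frac{w_*+h}{1-h}\Big)^k .
\]
We have $\|F(w_*)\|\le\sqrt{n/\beta(w_*)}$. Letting $h\downarrow0$ gives
\[
\cL(n,k)\le\sqrt n\,\big(k^{-1/(8\sqrt n)}+3\sqrt k\,e^{-\sqrt k}\big).
\]
This proves the upper bound with $c_1=1/8$ when $k\ge n$. For $k<n$ it follows from $\cL(n,k)\le\sqrt n$.

\emph{Step 2 (oscillating barycenters).} Fix a linear rule with weights $a_i$, nodes $e^{u_i}\le1$ and error $L$. For a function $h$, write
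\[
\Lambda(h)=\sum_ia_ie^{-u_i/2}h(u_i).
\]
For $G\in\cG_n$, put $h_G(u)=e^{u/2}\langle p_G-b_G(e^u),e_1\rangle$, which is bounded by $\sqrt n$. Applying the rule to the rescaling \eqref{eq:scale} with $\kappa=1$ and $B=e^v$, we obtain
\begin{equation}\label{eq:Lam}
|\Lambda(h_G(\cdot+v))|\le L\qquad(v\in\R).
\end{equation}

Let $\eps_0$ be a small universal constant, let $|\omega|\le\sqrt n$, and let $\varphi_1,\varphi_2\in\R$. For $t>0$, put $O(t)=1+\eps_0\cos(\sqrt n\log t+\varphi_1)$ and
\[
r(t)=\sqrt t\,O(t)^{1/n},\qquad
c(t)=\frac{\eps_0\sqrt t\,\cos(\omega\log t+\varphi_2)}{n\,O(t)}.
\]
The functions $r/\sqrt t-1$ and $c/\sqrt t$, and their first two derivatives in $\log t$, are bounded by $C\eps_0$. In particular $r'>|c'|$. The balls of center $c(t)e_1$ and radius $r(t)$ are therefore strictly nested, and they are the sublevel sets of a continuous function $G$ with minimum $G(0)=0$.

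For $z\ne0$, the value $t=G(z)$ solves $\Phi(z,t):=\|z-c(t)e_1\|^2-r(t)^2=0$. At such points $\Phi_{zz}=2I$ and
\[
|\Phi_t+1|\le C\eps_0,\quad\|\Phi_z\|\le C\sqrt t,\quad\|\Phi_{zt}\|\le C\eps_0/\sqrt t,\quad|\Phi_{tt}|\le C\eps_0/t .
\]
Implicit differentiation gives $\|\nabla G\|\le C\sqrt G$ and $\|\nabla^2G-2I\|\le C\eps_0$ in operator norm. For $\eps_0$ small, it follows that $G\in\cG_n$, with $p_G=0$.

Now $V_G$ is a constant multiple of $t^{n/2}O(t)$, and $M_G=cV_Ge_1$. With $N=n/2+1$, formula \eqref{eq:layer} gives
\[
h_G(u)=-\frac{\eps_2\cos(\omega u-\varphi_2')}{1+\eps_1\cos(\sqrt n\,u-\varphi_1')},
\]
where
\[
\eps_1=\eps_0\frac{|\Gamma(N+\ii\sqrt n)|}{\Gamma(N)},\qquad
\eps_2=\frac{\eps_0}n\,\frac{|\Gamma(N+\frac12+\ii\omega)|}{\Gamma(N)}.
\]
The phases $\varphi_1',\varphi_2'$ are shifts of $\varphi_1,\varphi_2$, and so are arbitrary. The product formula
\[
\frac{\Gamma(s)^2}{|\Gamma(s+\ii\omega)|^2}=\prod_{l\ge0}\Big(1+\frac{\omega^2}{(s+l)^2}\Big)\le e^{\omega^2/(s-1)}
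\]
shows that $\eps_0/e\le\eps_1\le\eps_0$ and $\eps_2\ge1/(C\sqrt n)$.

By \eqref{eq:Lam} with two choices of $\varphi_2'$, the value of $\Lambda$ on $e^{\ii\omega u}/(1+\eps_1\cos(\sqrt n\,u-\varphi_1'))$ has modulus at most $C\sqrt n\,L$. Multiply by $e^{\ii l\varphi_1'}$ and average over $\varphi_1'$. The $l$th Fourier coefficient of $1/(1+\eps_1\cos s)$ has modulus at least $(\eps_1/2)^{|l|}$. Hence $|\Lambda(e^{\ii(\omega+l\sqrt n)u})|\le C\sqrt n\,L\,(2e/\eps_0)^{|l|}$. With $\theta=n^{-1/2}\log(2e/\eps_0)$, this gives
\begin{equation}\label{eq:freq}
|\Lambda(e^{\ii\omega u})|\le C\sqrt n\,L\,e^{\theta|\omega|}\qquad\text{for all }\omega\in\R .
\end{equation}

\emph{Step 3 (using the number of nodes).} Let $h$ be holomorphic near the strip $|\operatorname{Im}u|\le2\theta$, with Gaussian decay in the strip. Shifting the contour in its Fourier transform gains a factor $e^{-2\theta|\omega|}$. By Fourier inversion and \eqref{eq:freq},
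\begin{equation}\label{eq:strip}
|\Lambda(h)|\le CnL\,\max_\pm\int_\R|h(u\pm2\ii\theta)|\,du .
\end{equation}
Let $g(u)=\sqrt{n/(2\pi)}\,e^{-nu^2/2}$, so that $|g(u\pm2\ii\theta)|\le Cg(u)$ for real $u$. Put $J(v)=\Lambda(g(\cdot-v))$ and $\gamma=\pi/(4\theta)$, a universal multiple of $\sqrt n$. Consider
\[
\Pi(u)=\prod_{i=1}^k\frac{e^{\gamma u}-e^{\gamma u_i}}{e^{\gamma u}+1}.
\]
In the strip, $\operatorname{Re}e^{\gamma u}\ge0$. Since $u_i\le0$, each factor has modulus at most one and differs from one by at most $2e^{-\gamma\operatorname{Re}u}$. Thus $|1-\Pi|\le2ke^{-\gamma\operatorname{Re}u}$. As $\Pi$ vanishes at the $u_i$, we also have $J(v)=\Lambda((1-\Pi)g(\cdot-v))$. Applying \eqref{eq:strip} to both expressions for $J$ yields
\begin{equation}\label{eq:J}
|J(v)|\le CnL\min\{1,\ ke^{-\gamma v}\}.
\end{equation}

\emph{Step 4 (lower bound).} We may assume $\eps<1/10$. Put $v_0=\gamma^{-1}\log(kn^2)$ and $B=(1-\eps)ne^{-v_0}$. Take $H$ as in Lemma~\ref{lem:H}(iii), and let $G$ be its rescaling \eqref{eq:scale} with $\kappa=1$ and this $B$. Averaging \eqref{eq:Lam} against $g(v)\,dv$ gives $|\int Jh_G\,dv|\le L$. Since $\int J(v)e^{v/2}dv=e^{1/(8n)}\sum_ia_i\ge1$, we deduce
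\[
\sqrt B\le L+\sqrt B\int_\R|J(v)|\,e^{v/2}\,\|b_H(Be^v)\|\,dv .
\]
For $v\le v_0$ we have $\|b_H(Be^v)\|\le q^n$. For $v\ge v_0$, Proposition~\ref{prop:cert} gives $\|b_H(Be^v)\|\le3$. Using \eqref{eq:J} and $\sqrt B\,e^{v_0/2}\le\sqrt n$, we obtain, for $n$ large,
\[
\sqrt B\le L+Cn^{3/2}L\,(q^n+ke^{-\gamma v_0})=L\,(1+Cn^{3/2}q^n+Cn^{-1/2}).
\]
Finally, $\sqrt B=\sqrt{(1-\eps)n}\;n^{-1/\gamma}k^{-1/(2\gamma)}$ and $n^{-1/\gamma}\to1$. This proves the lower bound with $c_2=\sqrt n/(2\gamma)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:linear}, the least $k$ for which linear rules multiply the constant in \eqref{eq:CPV} by a fixed $a\in(0,1)$ satisfies $\log k=\Theta(\sqrt n\log(1/a))$ as $n\to\infty$. By Remarks~\ref{rem:count} and~\ref{rem:ratio}, a nonlinear rule needs only $\Theta(n)$ evaluations, even without the denominators.
\end{remark}

\section{Conclusions and Future Perspectives}

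The bias $\sqrt{n\delta/\mu}$ of the barycentric estimator can be removed without lowering the temperature, and the optimal constant after $k$ evaluations is asymptotically $\sqrt{n+k/2}-\sqrt{k/2}$. The cones that are extremal for one evaluation are resolved exactly by two. For many evaluations, the obstruction comes instead from functions such as \eqref{eq:H}, whose minimizer only becomes visible below a threshold temperature.

These results describe the information contained in exact evaluations at one base point. The rule \eqref{eq:rule} uses closely spaced nodes, and we make no claim about its stability under Monte Carlo error. The optimal error for noisy evaluations, randomized rules, or several base points is not determined here. Nor do we identify the sharp constant when the denominators are discarded, or when $f$ is restricted to indicator functions.

\end{document}
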